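# Tight Bounds for Approximating the Number of Relevant Variables in a Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many queries are needed to tell whether a function has at most $k$ relevant variables or is $\epsilon$-far from every function with at most $(1+\gamma)k$ of them. For constant $\epsilon$ and $\gamma$, Ron and Tsur placed the answer between $\Omega(k/\log k)$ and $O(k)$. We show that it is
$$\Theta\left(\frac{k}{\epsilon\log k}+\min\{k,1/\gamma^2\}\cdot\log k\right)$$
for all $2^{-k/5}\le\epsilon\le 1/200$ and $0\le\gamma\le 2^{k/5}$. The upper bound holds without these restrictions. In particular, a constant gap allows a number of queries that is sublinear in $k$. Setting $\gamma=0$ shows that standard junta testing has query complexity $\Theta(k\log k+k/(\epsilon\log k))$, which improves on the $O(k\log k+k/\epsilon)$ tester of Blais.

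## 1 Introduction

The number of variables on which a function depends is one of the simplest measures of its complexity. Call a variable *relevant* to $f:\{0,1\}^n\to\{0,1\}$ if flipping it changes $f$ at some input, and call $f$ a *$k$-junta* if it has at most $k$ relevant variables. Counting these variables, even roughly, can take exponentially many queries, because a variable may matter at very few inputs.

Ron and Tsur [13] studied the following relaxation, which goes back to Fischer et al. [10]. An algorithm receives $k$, $\gamma$, $\epsilon$ and query access to $f$. With probability at least $2/3$, it must accept if $f$ is a $k$-junta and reject if $f$ is $\epsilon$-far from every $(1+\gamma)k$-junta. Let $Q(k,\gamma,\epsilon)$ be the least number of adaptive queries that suffices for every $n$. We write $\kappa=\min\{k,1/\gamma^2\}$, with $\kappa=k$ when $\gamma=0$.

The case $\gamma=0$ is standard junta testing. Blais [2] gave a tester with $O(k\log k+k/\epsilon)$ queries. For constant $\epsilon$, Chockler and Gutfreund [7] proved a lower bound of $\Omega(k)$, which Sağlam [14] raised to $\Omega(k\log k)$. Bshouty and Haddad [6] recently obtained $O(k2^k+1/\epsilon)$, which improves on [2] when $\epsilon$ is exponentially small.

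For $0<\gamma<1$, Ron and Tsur gave an algorithm with $O(k\log(2/\gamma)/(\epsilon\gamma^2))$ queries, and proved a lower bound of $\Omega(k/\log k)$ for constant $\epsilon$ and $\gamma$. Blais, Brody and Matulef [3] proved a lower bound of $\Omega(\kappa-\log k)$ for constant $\epsilon$. As far as we know, no algorithm with $o(k)$ queries was known for any constant $\gamma$.

**Our Results.** We determine $Q$ up to a universal constant factor.

**Theorem 1.1** *For $2^{-k/5}\le\epsilon\le1/200$ and $0\le\gamma\le2^{k/5}$,*
$$Q(k,\gamma,\epsilon)=\Omega\left(\frac{k}{\epsilon\log k}+\kappa\log k\right).$$

**Theorem 1.2** *For all $k\ge2$, $\gamma\ge0$ and $0<\epsilon<1$,*
$$Q(k,\gamma,\epsilon)=O\left(\frac{k}{\epsilon\log k}+\kappa\log k\right).$$

The table compares three special cases with the work above.

| Setting | Earlier lower bound | Earlier upper bound | This work |
|---|---|---|---|
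| constant $\gamma,\epsilon$ | $\Omega(k/\log k)$ [13] | $O(k)$ [13] | $\Theta(k/\log k)$ |
| $\gamma=1/\sqrt k$, constant $\epsilon$ | $\Omega(k)$ [3] | $O(k\log k)$ [2] | $\Theta(k\log k)$ |
| $\gamma=0$ | $\Omega(k\log k)$ [14] | $O(k\log k+k/\epsilon)$ [2] | $\Theta\big(k\log k+\frac{k}{\epsilon\log k}\big)$ |

Theorem 1.1 also shows that an exponentially large gap is no more helpful than a constant one. Some lower limit on $\epsilon$ is unavoidable in that theorem, by [6].

One component of our algorithm also improves a bound of [13] for restricted classes, replacing the product $O(\log(2/\gamma)/(\gamma^2\eta))$ by a sum.

**Theorem 1.3** *Let $0\le\gamma\le1$, and suppose that every relevant variable of $f$ has influence at least $\eta$. Then $O(\kappa\log(2\kappa)+\log^5(2\kappa)/\eta)$ queries suffice to decide whether $f$ has at most $k$ or more than $(1+\gamma)k$ relevant variables.*

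**Techniques.** The algorithm treats variables of large and small influence separately. To find many variables of large influence, it locates an input at which many disjoint sets of variables are sensitive, and extracts a relevant variable from each set. The cost of finding the input is thus shared by many discoveries.

Variables of small influence are counted without being found. Following [13], we estimate the probability that a random set of density $\Theta(1/k)$ contains a relevant variable. We examine $k^{1/4}$ such sets together, and use queries to sample from a distribution supported on the sets that contain a relevant variable. We then estimate the support size of this distribution.

The saving of a logarithmic factor in support size estimation is due to Valiant and Valiant [15]. We use polynomial estimators in the manner of Wu and Yang [17] and Ferreira Pinto and Harms [9]. Optimal support size testers were recently given by Wang [16] and by Bao, Gao and Yao [1]. The latter work, which concerns quantum junta testing, already uses the Fejér polynomial after setting aside observed elements. Our contribution in this part is the reduction from classical queries to such an estimation problem.

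For the lower bound $\Omega(\kappa\log k)$, we hide two weakly correlated strings behind sparse random masks, so that $q$ queries reveal only $O(q/\log k)$ bits about the strings. We then apply an inequality of Hadar et al. [11]. The source of the logarithm, namely that rare bits are expensive to reveal, is an idea of Braverman and Oshman [5], and our Claim 3.2 is a distributed data processing inequality in the spirit of [4]. The other term combines the addressing construction of [13] with moment matching [12, 15, 17].

**Organization.** Section 2 collects notation and tools. Section 3 proves Theorems 1.1 and 1.2, and Section 4 derives Theorem 1.3. Section 5 treats other domains and ranges.

## 2 Preliminaries

Points $x,y,y'$ are independent and uniform unless stated otherwise. Two functions are *$\epsilon$-far* if they disagree with probability at least $\epsilon$. We identify variables with elements of $[n]$, and write $x^{S\leftarrow y}$ for the point that agrees with $y$ on $S$ and with $x$ elsewhere. The base of $\log$ is $2$.

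**Definition 2.1** *The* influence *of $S\subseteq[n]$ is $I(S)=\Pr[f(x)\ne f(x^{S\leftarrow y})]$. We abbreviate $I(\{i\})$ to $I(i)$.*

Let $F(x)$ be the standard unit vector indexed by the value $f(x)$. Then $\|F(x)-F(y)\|^2$ is $2$ if $f(x)\neq f(y)$ and $0$ otherwise. Write the Fourier expansion as $F=\sum_{T\subseteq[n]}F_T$, and call $W(T)=\mathbb E\|F_T\|^2$ the *weight* of $T$. Averaging $F$ over the variables in $S$ deletes exactly the terms with $T\cap S\ne\emptyset$. This gives the first of two standard claims (see [10, 2]).

**Claim 2.1** *$I(S)=\sum_{T:\,T\cap S\ne\emptyset}W(T)$. In particular, $I$ is monotone and subadditive.*

**Claim 2.2** *If $f$ is $\epsilon$-far from every $K$-junta and $|J|\le K$, then $I([n]\setminus J)\ge\epsilon$.*

The second claim holds because $x\mapsto f(x^{[n]\setminus J\leftarrow y})$ is a $K$-junta for every $y$.

We shall work with disjoint sets of variables, called *blocks*. A block is *relevant* if it contains a relevant variable. Suppose $S$ is a union of at most $s$ blocks and $f(x)\ne f(x^{S\leftarrow y})$. Binary search over the hybrids of these two points then finds a relevant block in $S$ with $\lceil\log s\rceil$ queries [2].

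We also need a version of the cycle lemma [8].

**Claim 2.3** *Let $a_1,\dots,a_r\le1$ be real numbers with sum $\sigma>0$. At least $\sigma$ of the $r$ cyclic rotations of the sequence have only nonnegative partial sums.*

**Proof:** Extend the sequence periodically, let $S_t$ be its partial sums, and put $M_t=\min_{u\ge t}S_u$. Then $M_r-M_0=\sigma$. If $M_{t+1}>M_t$, then $M_t=S_t$, so the rotation starting at $a_{t+1}$ is as required. In that case also $M_{t+1}-M_t\le a_{t+1}\le1$. Hence there are at least $\sigma$ such $t\in\{0,\dots,r-1\}$. ■

The last tool is the estimator based on the Fejér polynomial (compare [1]).

**Claim 2.4** *For every odd $L\ge3$ there is a function $g:\{0,1,2,\dots\}\to[-5^L,5^L]$ with $g(0)=0$ such that, for every $\lambda\ge0$ and $N\sim\mathrm{Poi}(\lambda)$,*
$$\frac{L\lambda}{L\lambda+40}\le\mathbb E\,g(N)\le1 .$$

**Proof:** Define
$$P(\lambda)=\prod_{j=1}^{L-1}\left(1-\frac{\lambda}{4L\sin^2(j\pi/L)}\right)=\sum_i a_i\lambda^i,\qquad g(i)=1-i!\,a_i .$$
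Then $g(0)=0$ and $\mathbb E g(N)=1-e^{-\lambda}P(\lambda)$. The factors $j$ and $L-j$ coincide, so $P\ge0$. Since $\prod_{j=1}^{L-1}\sin(j\pi/L)=L/2^{L-1}$, we have $i!\,|a_i|\le L^i|a_i|\le P(-L)\le5^{L-1}$.

It remains to show that $e^{-\lambda}P(\lambda)\le1/(1+L\lambda/40)$. For $0<\lambda\le4L$, write $\lambda=4L\sin^2\vartheta$. The standard product and partial fraction formulas give
$$P(\lambda)=\frac{\sin^2L\vartheta}{L^2\sin^2\vartheta},\qquad \frac{L^2}{\sin^2L\vartheta}=\sum_{j=0}^{L-1}\frac1{\sin^2(\vartheta+j\pi/L)} .$$
For some $j\neq0$, the angle $\vartheta+j\pi/L$ is within $\pi/L$ of a multiple of $\pi$. Thus either $P(\lambda)=0$ or $1/P(\lambda)\ge1+L^2\sin^2\vartheta/\pi^2\ge1+L\lambda/40$.

For $\lambda>4L$, the definition gives $P(\lambda)\le(\lambda/L)^{L-1}/L^2\le e^\lambda/(L\lambda)$, which also suffices. ■

## 3 Separating $k$-Juntas from Functions Far From All $(1+\gamma)k$-Juntas

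In proving Theorems 1.1 and 1.2 we assume that $k$ exceeds a large absolute constant. For bounded $k$, the lower bound is trivial and the upper bound follows from [2]. Terms written $o(1)$ tend to zero with $k$, uniformly in the other parameters.

### 3.1 The Lower Bound

We prove the two terms of Theorem 1.1 separately.

#### 3.1.1 The term $\kappa\log k$

Write $\mathrm{KL}$ for relative entropy and $\mathrm{MI}$ for mutual information, both in nats. Two uniform bits have *correlation* $\rho$ if they agree with probability $(1+\rho)/2$. We use the following result of Hadar, Liu, Polyanskiy and Shayevitz [11, inequality (10) in the arXiv version].

**Theorem 3.1** *Let $(A_j,B_j)$, $j\in[t]$, be independent pairs of uniform bits with correlation $\rho\in[-1,1]$. Fix an interactive protocol with private randomness in which one party holds $A$ and the other holds $B$. Let $P^\rho$ be the law of its transcript $\Pi$. Then $\mathrm{KL}(P^\rho\|P^0)\le\rho^2\,\mathrm{MI}(A,B;\Pi)$.*

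If $\gamma>1/36$, then $\kappa\log k$ is dominated by the other term. Decreasing $\gamma$ only makes the problem harder. It therefore suffices to prove a bound of $\Omega(\gamma^{-2}\log k)$ for $100/\sqrt k\le\gamma\le1/36$.

Put $t=\lfloor\frac43(1-\gamma)k\rfloor$ and $\beta=1/\sqrt k$, and let $N$ be the least power of two that is at least $100t$. Draw independent pairs of uniform bits $Z_j=(A_j,B_j)$, $j\in[t]$. Their correlation is $0$ in the *yes* distribution and $-18\gamma$ in the *no* distribution. In both, each value of $Z_j$ has probability at least $1/8$.

Independently, draw a $2N\times t$ matrix $M$ of independent bits, each equal to $1$ with probability $\beta$. The input of our function consists of $\log(2N)$ bits encoding a row $r$, and a string $x\in\{0,1\}^t$:
$$f(r,x)=\bigoplus_jA_jM_{r,j}x_j\ \text{ if } r\le N,\qquad f(r,x)=\bigoplus_jB_jM_{r,j}x_j\ \text{ if } r>N .$$

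**Claim 3.1** *With probability at least $0.99$, a yes function is a $k$-junta. With probability at least $0.99$, a no function is $1/8$-far from every $(1+\gamma)k$-junta.*

**Proof:** Call column $j$ *active* if $Z_j\ne00$. The number of active columns has variance at most $k$. Its mean is at most $(1-\gamma)k$ in the yes case, and is $(1+6\gamma)\cdot3t/4\ge(1+4\gamma)k$ in the no case. By Chebyshev's inequality, it is within $\gamma k/2$ of its mean with probability at least $0.999$. Since $\log(2N)\le\gamma k/2$, the first statement follows.

Fix a set of at least $\sqrt k$ columns and one of the two halves of $M$. Each row has a $1$ in these columns with probability at least $1-1/e$. By Hoeffding's inequality, at least $N/2$ rows of that half do so, except with probability $e^{-3t}$. With probability $1-o(1)$, this holds for all such sets and both halves.

In the no case, a $(1+\gamma)k$-junta omits at least $2\gamma k$ active columns. Among them are at least $\sqrt k$ with $A_j=1$, or at least $\sqrt k$ with $B_j=1$. So for at least a quarter of all rows $r$, the function $f(r,\cdot)$ is a parity containing an omitted variable. On each such row, the junta errs on half the inputs. ■

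**Claim 3.2** *Let $\Pi$ be the sequence of answers received by a deterministic algorithm making $q$ queries. Under either distribution, $\mathrm{MI}(Z;\Pi)=O(q/\log k)$.*

**Proof:** For a value $z$ of $Z$, let $P_z$ be the law of $\Pi$ given $Z=z$. Define
$$p_{r,j}=\Pr[M_{r,j}=1\mid\Pi,Z=z],\qquad V_j(z)=\sum_r\mathbb E\big[(p_{r,j}-\beta)^2\mid Z=z\big].$$

*Step 1: the posteriors move little.* For Bernoulli distributions and $\beta\le e^{-4}$,
$$\mathrm{KL}(p\|\beta)\ge\tfrac14\ln(1/\beta)\,(p-\beta)^2 .$$
For $p\le\sqrt\beta$, this holds because the second derivative in $p$ is at least $\beta^{-1/2}\ge\frac12\ln(1/\beta)$ on that interval. For $p>\sqrt\beta$, it follows from $\mathrm{KL}(p\|\beta)\ge p\ln(p/\beta)-p\ge\frac p4\ln(1/\beta)$.

The entries of $M$ are independent, so $\sum_{r,j}\mathrm{MI}(M_{r,j};\Pi\mid Z=z)\le\mathrm{MI}(M;\Pi\mid Z=z)\le q$. Each summand is the expectation of $\mathrm{KL}(p_{r,j}\|\beta)$. Hence, for every $z$,
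$$\sum_jV_j(z)\le4q/\ln(1/\beta).\tag{1}$$

*Step 2: changing one column.* Suppose $z_j=11$ and $z'$ differs from $z$ only at $j$. Writing $V=V_j(z)$, we show that
$$\sum_\pi\Big(\sqrt{P_z(\pi)}-\sqrt{P_{z'}(\pi)}\Big)^2\le144V.\tag{2}$$
Condition on $Z=z$ throughout this step. Let $R$ consist of the rows in the half or halves whose bit in $z'_j$ is $0$. Then $P_{z'}$ is the law of $\Pi$ conditioned further on $M_{r,j}=0$ for all $r\in R$.

Let $p_r^{(i)}$ be the probability that $M_{r,j}=1$ given the first $i$ answers. Each answer depends on one row, and that row is determined by the earlier answers. The rows therefore remain independent given the answers, and each answer changes at most one $p_r$. It follows that
$$\Lambda_i=\prod_{r\in R}\frac{1-p_r^{(i)}}{1-\beta}$$
is a martingale with $\Lambda_0=1$ and $\Lambda_q=P_{z'}(\Pi)/P_z(\Pi)$.

Let $\mathcal E$ be the event that at some time $\Lambda_i>2$ or $\max_rp_r^{(i)}>1/2$. Let $\sigma$ be the first such time, or $q$ if there is none. Up to time $\sigma$, each increment of $\Lambda$ is at most $4$ times the corresponding increment of $p_r$ in absolute value. Also $\Lambda_\sigma\le4$.

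Orthogonality of martingale increments gives $\mathbb E(\Lambda_\sigma-1)^2\le16V$ and $\sum_r\mathbb E(p_r^{(\sigma)}-\beta)^2\le V$. By Markov's inequality, $\Pr[\mathcal E]\le32V$. Using $\sqrt u\ge1+\frac{u-1}2-\frac{(u-1)^2}2$, we get
$$\mathbb E\sqrt{\Lambda_q}\ge\mathbb E\sqrt{\Lambda_\sigma}-2\Pr[\mathcal E]\ge1-72V .$$
The left side of (2) equals $2-2\,\mathbb E\sqrt{\Lambda_q}$, so (2) follows.

*Step 3: summing over columns.* Since the $Z_j$ are independent, $\mathrm{MI}(Z;\Pi)\le\sum_j\mathrm{MI}(Z_j;\Pi\mid Z_{-j})$. Fix $Z_{-j}=z_{-j}$. Let $w_c=\Pr[Z_j=c]$, let $P_c$ be the law of $\Pi$ when $Z_j=c$, and let $\bar P=\sum_cw_cP_c$. Bounding relative entropy by the $\chi^2$-divergence,
$$\mathrm{MI}(Z_j;\Pi\mid Z_{-j}=z_{-j})\le\sum_{\pi,c}w_c\frac{(P_c-\bar P)^2}{\bar P}\le\sum_{\pi,c}w_c\frac{(P_c-P_{11})^2}{\bar P}\le16\sum_{\pi,c}w_c\big(\sqrt{P_c}-\sqrt{P_{11}}\big)^2 .$$
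The last step uses $\bar P\ge(P_c+P_{11})/8$ for $c\ne11$. By (2), the right side is $O(V_j(z_{-j},11))$. Since $w_{11}\ge1/8$, its average over $z_{-j}$ is $O(\mathbb E V_j(Z))$. Now sum over $j$ and apply (1). ■

By Claim 3.1, a $q$-query tester distinguishes the two distributions with advantage at least $0.3$, and it still does so for some fixing of its coins. Two parties can simulate the resulting algorithm. The holder of $A$ privately draws the first half of $M$ and answers queries to it, and the holder of $B$ does the same for the second half. Pinsker's inequality, Theorem 3.1 and Claim 3.2 give $2(0.3)^2\le(18\gamma)^2\cdot O(q/\log k)$. Hence $q=\Omega(\gamma^{-2}\log k)$.

#### 3.1.2 The term $k/(\epsilon\log k)$

Let $L=\lceil\log k\rceil$ and $\mathcal A=\{0,2\}\cup\{j^2:1\le j\le L\}$.

**Claim 3.3** *There are reals $(w_a)_{a\in\mathcal A}$ with $w_0=1$ and $|w_a|\le10/a$ for $a\ne0$, such that $\sum_aw_aP(a)=0$ for every polynomial $P$ of degree at most $L$.*

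**Proof:** Let $\omega(u)=\prod_{a\in\mathcal A}(u-a)$ and $w_a=\omega'(0)/\omega'(a)$. The identity holds because the Lagrange interpolant of $P$ on these $L+2$ points has no term of degree $L+1$. Direct computation gives
$$|w_{j^2}|=\frac{4(L!)^2}{|j^2-2|\,(L-j)!\,(L+j)!}\le\frac8{j^2},\qquad|w_2|=\prod_{j=1}^L\Big|1-\frac2{j^2}\Big|^{-1}\le\frac{\pi\sqrt2}{|\sin\pi\sqrt2|}<5 .\quad■$$

In particular, $\sum_{a\ne0}|w_a|\le22$ and $\sum_aa|w_a|\le20L$. Set
$$C=10^4,\quad\lambda_a=\frac a{CL},\quad\mu=\frac k{4400\,CL},\quad m=\frac\mu{4\epsilon},\quad t=4\lceil(1+\gamma)k\rceil .$$
The yes distribution uses the *types* $a$ with $w_a<0$. The no distribution uses the types $a\neq0$ with $w_a>0$. For each type used, independently create $\mathrm{Poi}(\mu|w_a|/\lambda_a)$ *colors*. Each of them has probability $\lambda_a/m$ and an independent uniform *label* in $[t]$.

Every address $r\in\{0,1\}^{\lfloor k/2\rfloor}$ independently picks a color with these probabilities and takes its label. In the no distribution there is one more outcome, of probability $4\epsilon$, in which the address takes a fresh uniform label. With the remaining probability the address is *blank*. For $x\in\{0,1\}^t$, put $f(r,x)=x_i$ if $r$ has label $i$, and $f(r,x)=0$ if $r$ is blank.

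Let $\Sigma/m$ be the total probability of the non-blank outcomes. Since $\sum_aw_a=0$, the mean of $\Sigma$ is the same in both distributions. It is at most $22\mu\le m/2$, and $\operatorname{Var}\Sigma\le\mu\sum_a|w_a|\lambda_a\le m/C$. So $\Sigma>m$ has probability $o(1)$. In that event we make all addresses blank, which affects the estimates below by $o(1)$.

**Claim 3.4** *With probability at least $0.98$, a yes function is a $k$-junta. With probability $1-o(1)$, a no function is $\epsilon$-far from every $(1+\gamma)k$-junta.*

**Proof:** The expected number of colors is at most $22CL\mu=k/200$. By Markov's inequality there are at most $k/2$ colors with probability $0.99$, which proves the first statement.

For the second, fix the colors and their labels, and a set $J\subseteq[t]$ with $|J|\le t/4$. Each address has a label outside $J$ with probability at least $3\epsilon$. By a Chernoff bound, at least a $2\epsilon$ fraction of the addresses do, except with probability $\exp(-\epsilon2^{\lfloor k/2\rfloor}/6)$. Since $\epsilon2^{\lfloor k/2\rfloor}\ge2^{0.3k-1}$ and $t=O(k2^{k/5})$, we may take a union bound over all $J$. At each such address, a function that ignores the $x_i$ with $i\notin J$ errs on half the inputs. ■

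**Claim 3.5** *Consider a sequence of $\mathrm{Poi}(m)$ labels and blanks, drawn independently by the rule for addresses. Its laws under the two distributions are within total variation distance $0.03+o(1)$.*

**Proof:** For $j\ge1$, let $\Phi_j$ be the number of colors drawn exactly $j$ times, counting each fresh label as a separate color. Let $\Phi_\bot$ be the number of blanks. Given these counts, the sequence has the same law in both cases, so it suffices to compare the counts.

Given the colors, $\Phi_\bot\sim\mathrm{Poi}(m-\Sigma)$ is independent of the other counts. By Pinsker's inequality, $\mathrm{Poi}(u)$ and $\mathrm{Poi}(v)$ are within distance $|u-v|/\sqrt{2v}$. Replacing $\Phi_\bot$ by an independent $\mathrm{Poi}(m-\mathbb E\Sigma)$ variable therefore changes each law by at most $\mathbb E|\Sigma-\mathbb E\Sigma|/\sqrt m\le0.01$.

By Poisson thinning, $\Phi_1,\Phi_2,\dots$ are independent Poisson variables. The distance between their joint laws is at most the sum of the absolute differences of their means, which is
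$$\mu\sum_{j\ge1}\Big|\sum_{a\in\mathcal A}w_ae^{-\lambda_a}\lambda_a^{j-1}/j!\Big| .$$
Here $a=0$ accounts for the fresh labels. Expand in powers of $\lambda_a$. The powers up to $L$ cancel by Claim 3.3. For $d>L$, the absolute coefficients of $\lambda_a^d$ sum over $j$ to at most $2^{d+1}/(d+1)!\le2^d/d!$. As $\lambda_a\le L/C$, the total is at most $22\mu\sum_{d>L}(2e/C)^d\le22\mu2^{-L}\le0.01$. ■

A tester with at most $m/2$ queries can be simulated from this sequence, using the next entry whenever a new address is queried. The sequence is long enough with probability $1-o(1)$. By Claims 3.4 and 3.5, such a tester cannot be correct. Hence $Q>m/2=\Omega(k/(\epsilon\log k))$, which completes the proof of Theorem 1.1.

### 3.2 The Algorithm

We may assume $\gamma\le1$, since the algorithm for $\gamma=1$ also works for larger gaps and is within the claimed bound.

#### 3.2.1 Variables of large influence

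In this part, $\theta\in(0,1]$ and $k\ge1$ are arbitrary. The procedure in Figure 1 stays at an input $x$ only while its queries there keep producing relevant blocks.

> **Collect-blocks**
>
> Input: blocks $B_1,\dots,B_s$, an integer $1\le d\le s$, and $\theta$. Put $h=\lfloor\log d\rfloor+1$.
>
> Repeat the following round $\lceil8h^4\ln(100d)/\theta\rceil$ times.
>
> 1. Choose $r$ uniformly from $\{1,2,4,\dots,2^{h-1}\}$. Put each remaining block independently and uniformly into one of $r$ groups. Let $R_j$ be the union of group $j$.
> 2. Draw $x,y$. Let $\xi_j$ indicate that $f(x)\ne f(x^{R_j\leftarrow y})$.
> 3. For $j=1,\dots,r$, evaluate $\xi_j$. If it is $1$, find a relevant block in group $j$ by binary search and remove it. End the round as soon as $\xi_1+\dots+\xi_j<j/(2h)$.
>
> Return true as soon as $d$ blocks have been removed, and false if this never happens.

*Figure 1: Collect-blocks.*

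**Claim 3.6** *Collect-blocks makes $O(d\log(2s)+\log^5(2d)/\theta)$ queries. It returns true only if at least $d$ blocks are relevant. If at least $d$ blocks have influence at least $\theta$, it returns true with probability at least $0.99$.*

**Proof:** A round that removes $i$ blocks evaluates at most $1+2hi$ of the $\xi_j$ and performs $i$ binary searches. This gives the query bound. Only relevant blocks are removed, which gives the second statement.

For the third, consider a round that starts with $u\ge1$ removals still needed. At least $u$ remaining blocks have influence at least $\theta$. Define $G(r)=r\,\mathbb E I(R_1)$ for a partition into $r$ groups, and $G(1/2)=0$. For $r\ge2$, the set $R_1\cup R_2$ is distributed as one group out of $r/2$. Subadditivity thus gives $G(r/2)\le G(r)$.

Let $r^*$ be the power of two in $(u/2,u]$. With $r^*$ groups, the first group contains one of the $u$ influential blocks with probability at least $1/2$. Hence $G(r^*)\ge u\theta/4$. By telescoping, some $r\le r^*$ satisfies
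$$G(r)-G(r/2)\ge G(r^*)/h\ge G(r)/h .\tag{3}$$
In particular, $G(r)\ge u\theta/(4h)$. We show that a round with this $r$ removes at least $G(r)/(2h^2)$ blocks in expectation. For $r=1$ the expectation is $G(1)$, so assume $r\ge2$.

If $\xi_1\ne\xi_2$, then $f(x^{R_1\leftarrow y})\ne f(x^{R_2\leftarrow y})$. Given the groups, the latter event has probability $I(R_1\cup R_2)$. Therefore
$$\frac{2G(r)}r-2\,\mathbb E[\xi_1\xi_2]=\Pr[\xi_1\ne\xi_2]\le\frac{2G(r/2)}r .$$
Together with (3), this gives $\Pr[\xi_2=1\mid\xi_1=1]\ge1/h$. So $\zeta=(\xi_2+\dots+\xi_r)/(r-1)$ satisfies $\mathbb E[\zeta\mid\xi_1=1]\ge1/h$.

Given $\xi_1=1$ and $\zeta$, the sequence $\xi_2,\dots,\xi_r$ is exchangeable. Apply Claim 2.3 to the numbers $\xi_j-1/(2h)$, $j\ge2$. It shows that all $r$ groups are examined with conditional probability at least $(\zeta-1/(2h))_+$. When this happens, $1+(r-1)\zeta\ge r\zeta$ blocks are removed; the limit of $d$ removals does not interfere, since $r\le u$. By Jensen's inequality, the expected number removed is at least
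$$\frac{G(r)}r\cdot r\,\mathbb E\Big[\zeta\big(\zeta-\tfrac1{2h}\big)_+\,\Big|\,\xi_1=1\Big]\ge\frac{G(r)}{2h^2}.$$

This $r$ is chosen with probability $1/h$. So each round multiplies the expectation of $u$ by at most $1-\theta/(8h^4)$. After the last round, $\mathbb Eu\le0.01$. ■

**Claim 3.7** *There is a test with $O(\kappa\log(2\kappa)+\log^5(2\kappa)/\theta)$ queries that, with probability at least $0.97$, accepts if $f$ is a $k$-junta and rejects if more than $(1+\gamma)k$ variables have influence at least $\theta$.*

**Proof:** If $\gamma^2k\le10^4$, keep all variables and put $d=k+1$. Otherwise keep each variable independently with probability $\rho=10^4/(\gamma^2k)$, and put $d=\lceil(1+\gamma/2)\rho k\rceil$. In both cases $d=O(\kappa)$. Distribute the kept variables independently and uniformly among $100d^2$ blocks, and reject if Collect-blocks returns true.

If $f$ is a $k$-junta, Chebyshev's inequality shows that fewer than $d$ relevant variables are kept with probability at least $0.99$. In the other case, apply Chebyshev's inequality to $\lfloor(1+\gamma)k\rfloor+1\le3k$ of the influential variables. At least $d$ of them are kept with probability at least $0.99$, and the first $d$ of these fall into distinct blocks with probability at least $0.99$. Now apply Claim 3.6. ■

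#### 3.2.2 Variables of small influence

We begin with a procedure that samples a relevant block. Its second step is expensive, but it is rarely reached when the blocks have little influence.

> **Sample-a-block**
>
> Input: blocks $(B_b)_{b\in U}$ with union $V$, and an integer $s\ge|U|$.
>
> 1. Draw $x,y$. For $u\in\{\pm1\}^U$, let $\Gamma(u)$ be the value of $F$ at the point that agrees with $y$ on the blocks with $u_b=-1$ and with $x$ elsewhere. Evaluate $\Gamma$ at two independent uniform points. If the values agree, return $\bot$.
> 2. For each $b\in U$, let $a_b$ be the average of $\partial_b\Gamma(u)=\frac12\big(\Gamma(u^{b\leftarrow1})-\Gamma(u^{b\leftarrow-1})\big)$ over $s$ fresh uniform points $u$.
> 3. Put $A=\sum_b\|a_b\|^2$. If $A=0$, return $\bot$. Otherwise return $b$ with probability $\|a_b\|^2/A$.

*Figure 2: Sample-a-block.*

**Claim 3.8** *Sample-a-block makes at most $2+2s^2I(V)$ queries in expectation, and never returns an irrelevant block. It returns $b$ with probability $p_b\ge\frac14\big(I(V)-I(V\setminus B_b)\big)$.*

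**Proof:** The two inputs queried in Step 1 differ by rerandomizing a subset of $V$. So Step 2 is reached with probability at most $I(V)$, which gives the query bound. An irrelevant block has $a_b=0$.

Fix $x,y$. Step 2 is reached with probability $v=\mathbb E\|\Gamma-\mathbb E\Gamma\|^2$. Let $c_b=\mathbb E\,\partial_b\Gamma$ be the Fourier coefficient of $\Gamma$ at $\{b\}$. By Parseval's identity, $\sum_b\|c_b\|^2\le v$ and $\mathbb E\|\partial_b\Gamma\|^2\le v$. Hence, over the choices in Step 2,
$$\mathbb EA\le\sum_b\big(\|c_b\|^2+v/s\big)\le2v .$$
Reading $0/0$ as $0$, the Cauchy–Schwarz inequality gives
$$\|c_b\|^2\le(\mathbb E\|a_b\|)^2\le\mathbb E\big[\|a_b\|^2/A\big]\cdot2v .$$
So, given $x,y$, the block $b$ is returned with probability at least $\|c_b\|^2/2$.

Let $\bar F$ be $F$ averaged over the variables in $V\setminus B_b$. Averaging $c_b$ over these coordinates of $x$ and $y$ yields $\frac12(\bar F(x)-\bar F(x^{B_b\leftarrow y}))$. By Jensen's inequality,
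$$\mathbb E\|c_b\|^2\ge\tfrac14\,\mathbb E\|\bar F(x)-\bar F(x^{B_b\leftarrow y})\|^2=\tfrac12\sum_{T:\ \emptyset\ne T\cap V\subseteq B_b}W(T).$$
By Claim 2.1, the last sum is $I(V)-I(V\setminus B_b)$. ■

We now fix the parameters:
$$\alpha=\frac1{4k},\quad\tau=\frac\epsilon{8k},\quad D=\log^6k,\quad\theta=D\tau,\quad\delta=\frac1{4(D+2)},\quad p^*=1-(1-\alpha)^k\le\frac14 .$$
Let $B$ be a random set containing each variable independently with probability $\alpha$. If $f$ is a $k$-junta, then $B$ is relevant with probability at most $p^*$. We define a score whose mean exceeds $p^*$ for the far functions not covered by Claim 3.7.

Call a variable *heavy* if its influence is at least $\theta$. Let $H$ be the set of heavy variables and $Y=[n]\setminus H$. Call a set $T$ *small* if $|T\cap Y|\le\sqrt k$. Let $I_0(S)$ be the total weight of the small sets $T$ with $T\cap Y\cap S\ne\emptyset$. Put $\phi(v)=v/(v+\tau)$ and
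$$\psi(S)=\begin{cases}1&\text{if }I(S)\ge\theta,\\ \phi(I_0(S))&\text{otherwise.}\end{cases}$$
The function $\psi$ is monotone and takes values in $[0,1]$.

**Claim 3.9** *If $f$ is $\epsilon$-far from every $(1+\gamma)k$-junta and $|H|\le(1+\gamma)k$, then $\mathbb E\,\psi(B)\ge p^*+\delta$.*

**Proof:** *Case 1: the sets that are not small have total weight more than $\epsilon/2$.* Let $X=I(B\cap Y)$. By Claim 2.1,
$$\mathbb EX\ge\frac\epsilon2\big(1-(1-\alpha)^{\sqrt k}\big)\ge\tau\sqrt k/2\ge2\theta .$$
Let $X_i$ be the value of $X$ after deleting $i$ from $B$. Then $X-X_i$ is the weight of the sets $T$ with $T\cap B\cap Y=\{i\}$. Hence $0\le X-X_i\le\theta$ and $\sum_i(X-X_i)\le X$. The Efron–Stein inequality gives $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2\le\theta\,\mathbb EX$. By Chebyshev's inequality, $\Pr[X<\theta]\le8D/\sqrt k\le1/2$. So $\mathbb E\psi(B)\ge1/2\ge p^*+\delta$.

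*Case 2: those sets have total weight at most $\epsilon/2$.* We choose a set $J$ of $k$ variables and a number $\ell\le\theta$. If $|H|\ge k$, take $J\subseteq H$ and $\ell=\theta$. Otherwise let $J$ consist of $H$ and the $k-|H|$ variables $i\in Y$ with the largest $I_0(\{i\})$, and let $\ell$ be the least of these values.

Put $Y'=Y\setminus J$. With either choice, $\psi(B)\ge\phi(\ell)$ whenever $B$ meets $J$, and $I_0(\{i\})\le\ell$ for $i\in Y'$. The complement of $Y'$ has at most $(1+\gamma)k$ elements. So Claim 2.2 gives $I_0(Y')\ge I(Y')-\epsilon/2\ge\epsilon/2$.

Assign the weight of each small set that meets $Y'$ to its least element in $Y'$. Let $w_i\le\ell$ be the total assigned to $i$, and let $X=\sum_{i\in B\cap Y'}w_i$. Then $\psi(B)\ge\phi(X)$, and $X$ is independent of $B\cap J$. Its mean is $\mu=\alpha I_0(Y')\ge\tau$, and $\mathbb EX^2\le\mu^2+\ell\mu$. By Cauchy–Schwarz,
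$$\mathbb E\phi(X)\ge\frac{\mu^2}{\mathbb E[X(X+\tau)]}\ge\frac\mu{\mu+\ell+\tau}\ge\frac\tau{2\tau+\ell}.$$
The set $B$ meets $J$ with probability exactly $p^*$. Therefore
$$\mathbb E\psi(B)-p^*\ge(1-p^*)\frac\tau{2\tau+\ell}-p^*\frac\tau{\tau+\ell}\ge\frac\tau{4(2\tau+\ell)}\ge\delta .\quad■$$

Let $s=\lfloor k^{1/4}\rfloor$, and let $L$ be the largest odd integer with $25^L\le\sqrt s$, so that $L=\Theta(\log k)$. Let $g$ be given by Claim 2.4, and put $m=160/(L\tau)=O(k/(\epsilon\log k))$. The full algorithm appears in Figure 3.

> **Decide-junta-size**
>
> 1. Run the test of Claim 3.7 with parameter $\theta$. Reject if it rejects.
> 2. Form new disjoint blocks $B_1,\dots,B_s$. Each variable, independently, lands in any given block with probability $\alpha$, and in none with probability $1-s\alpha$. Set $U=[s]$. Throughout, $V=\bigcup_{b\in U}B_b$.
> 3. Repeat $\lceil4\ln s/\theta\rceil$ times: draw $x,y,y'$, and if $f(x)\ne f(x^{V\leftarrow y})$, remove from $U$ one block found by binary search, as well as every $b$ with $f(x)\ne f(x^{B_b\leftarrow y'})$.
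> 4. Run Sample-a-block on the remaining blocks $\mathrm{Poi}(m)$ times. Let $N_b$ be the number of times $b$ is returned.
> 5. Compute $\hat p=\frac1s\big(s-|U|+\sum_{b\in U}g(N_b)\big)$. Accept if and only if $\hat p\le p^*+\delta/2$.

*Figure 3: Decide-junta-size.*

**Proof of Theorem 1.2:** We first record three events, each of probability $1-o(1)$.

*(a) After Step 3, every $b\in U$ has $I(B_b)<\theta$.* Fix $b\in U$ in some iteration, and put $x'=x^{B_b\leftarrow y'}$. If $f(x)\ne f(x')$, then at least one of these values differs from $f(x^{V\leftarrow y})$. Swapping $x$ and $x'$ preserves both their joint law and the point $x^{V\leftarrow y}$. So $b$ is removed with probability at least $I(B_b)/2$. A block of influence at least $\theta$ thus survives all iterations with probability at most $s^{-2}$, and a union bound applies.

*(b) For a fixed monotone $\chi:2^{[n]}\to[0,1]$, the average $\frac1s\sum_b\chi(B_b)$ is within $\delta/10$ of $\mathbb E\chi(B)$.* Given $B_b$, another block $B_c$ is a random subset of the complement of $B_b$, with density $\alpha/(1-\alpha)$. So $\mathbb E[\chi(B_c)\mid B_b]$ is nonincreasing in $B_b$. By Harris's inequality, the summands have nonpositive covariances. Their average has variance at most $1/s=o(\delta^2)$.

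*(c) The value $\hat p$ is within $\delta/10$ of its mean $\bar p$ conditioned on Steps 2 and 3.* Under this conditioning, the $N_b$ are independent $\mathrm{Poi}(mp_b)$ variables. So $\hat p$ has variance at most $25^L/s=o(\delta^2)$.

Suppose $f$ is a $k$-junta. Step 1 rejects with probability at most $0.03$. Removed blocks are relevant, irrelevant blocks have $g(N_b)=0$, and $\mathbb Eg(N_b)\le1$ for every block. Hence $\bar p$ is at most the fraction of relevant blocks. Apply (b) to the indicator of relevance, and then (c). This gives $\hat p\le p^*+\delta/5$, so the algorithm accepts.

Now suppose $f$ is $\epsilon$-far from every $(1+\gamma)k$-junta. If $|H|>(1+\gamma)k$, Step 1 rejects with probability at least $0.97$. Assume therefore that $|H|\le(1+\gamma)k$.

Let $v_b$ be the weight of the small sets $T$ for which $T\cap Y$ meets $B_b$ and no other block. Put $e_b=1-v_b/I_0(B_b)$, with $e_b=0$ if $I_0(B_b)=0$. Given $B_b$, a variable outside it lands in another block with probability at most $s/k$. A union bound over $T\cap Y$ gives $\mathbb E[e_b\mid B_b]\le s/\sqrt k\le k^{-1/4}$. By Markov's inequality, $\frac1s\sum_be_b\le\delta/10$ with probability $1-o(1)$.

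By (a), the remaining blocks contain no heavy variable, so $V\subseteq Y$. For $b\in U$, every set counted in $v_b$ therefore meets $B_b$ and misses $V\setminus B_b$. Claim 3.8 gives $p_b\ge v_b/4$. By Claim 2.4 and the concavity of $\phi$,
$$\mathbb E\,g(N_b)\ge\phi(v_b)\ge(1-e_b)\,\phi(I_0(B_b))\ge\psi(B_b)-e_b .$$
A removed block contributes $1\ge\psi(B_b)$. Thus $\bar p\ge\frac1s\sum_b(\psi(B_b)-e_b)$. Claim 3.9, (b) and (c) now give $\hat p\ge p^*+7\delta/10$, so the algorithm rejects.

It remains to count queries. Step 1 makes $O(\kappa\log k+\log^5k/\theta)$ queries, and $\log^5k/\theta=8k/(\epsilon\log k)$. In Step 3, the condition holds at most $s$ times, because a block is removed each time. That step therefore makes $O(\log s/\theta+s^2)=O(k/(\epsilon\log k))$ queries. Under (a) we have $I(V)\le s\theta$, so the expected cost of Step 4 is at most
$$m(2+2s^3\theta)=2m+O(k^{3/4}\log^5k)=O\Big(\frac k{\epsilon\log k}\Big).$$
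We abort Step 4 if it exceeds $100$ times this bound. The query bound then holds in the worst case, and the total error probability is at most $0.04+o(1)<1/3$. ■

## 4 Classes of Functions Whose Relevant Variables Are Influential

**Proof of Theorem 1.3:** Apply Claim 3.7 with $\theta=\eta$. Under the promise, a function with more than $(1+\gamma)k$ relevant variables has more than $(1+\gamma)k$ variables of influence at least $\theta$. ■

Every relevant variable of a polynomial of degree at most $d$ over $GF(2)$ has influence at least $2^{-d}$ [13, Claim 4.2]. For such polynomials and $0<\gamma\le1$, we obtain
$$O\big(\gamma^{-2}\log(2/\gamma)+2^d\log^5(2/\gamma)\big)$$
queries, compared with $O(2^d\gamma^{-2}\log(2/\gamma))$ in [13].

## 5 General Finite Domains and Ranges

Let $f$ map a finite product set to a finite range. Measure distance and influence under a product distribution from which the algorithm can draw points.

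**Theorem 5.1** *Theorems 1.2 and 1.3 hold in this setting, with constants independent of the domain, the range and the distribution.*

**Proof:** Define $F$ as in Section 2, and let $F=\sum_TF_T$ be its Efron–Stein decomposition (see [2]). The terms are orthogonal, and averaging over $S$ deletes exactly those with $T\cap S\ne\emptyset$. These are the only properties of the expansion of $F$ that we used.

Our procedures query only coordinatewise hybrids of independent random points, which we now draw from the given distribution. The auxiliary function $\Gamma$ of Figure 2 is still defined on a uniform Boolean cube. The proofs in Sections 3.2 and 4 therefore apply unchanged. The tester of [2], which we use for bounded $k$, also works in this generality. ■
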